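\documentclass[aps,pra,11pt,notitlepage,onecolumn,eqsecnum]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{A sharp converse to the Ziv-Zakai bound for arbitrary functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
I prove that the Ziv-Zakai bound, optimized over transport maps, determines the minimum Bayesian error from $n$ independent samples up to a factor of order $\log n$ whenever the prior on the sampling distribution is log-concave. The parameter of interest need only be measurable, the model may be infinite-dimensional, and the constants are universal. The logarithm is necessary, but it disappears for densities bounded above and below. For quantum states dominated by a fixed multiple of one state, the sharp factor is $\sqrt n$ instead.
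\end{abstract}

\maketitle

\section{Introduction}

Ziv-Zakai bounds convert the errors of binary tests into lower bounds on an estimation error \cite{zz,bell97}. Tsang \cite{tsang} extended them to an arbitrary function $\beta$ on an arbitrary parameter space by moving the prior along a transport map, which he calls a flock. His paper leaves open how to find a good flock, and whether any flock comes close to the true error when $\beta$ is nonlinear and the dimension is infinite. Earlier tightness results concern linear $\beta$ in Euclidean space, and hold in asymptotic regimes or for posteriors of a special shape \cite{bell97,jeong}.

The closest general converse is the minimax theorem of Donoho and Liu \cite{dl}, refined in Refs.~\cite{jn,pw}: binary tests determine the error of estimating a \emph{linear} functional over a convex set of distributions. This fails badly for nonlinear functionals, even for $\int p^2$ \cite{rb}. Here I show that a Bayesian version holds for \emph{all} functionals, up to a sharp logarithmic factor, with log-concavity of the prior in the role of convexity. A greedy pairing of the parameters supplies the flock. I also find the sharp factor for dominated quantum models, where it is polynomial.

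For a Gaussian observation of the parameter, a log-concave prior gives a strongly log-concave posterior, which the Brascamp-Lieb inequality controls \cite{bl}. That route is closed for independent samples: their log-likelihood has a Hessian of rank at most the sample size, so it is flat in most directions. The main new step is to add fictitious samples, drawn at a slightly superlinear rate. They supply the missing curvature, and they can be traded for real samples at a constant cost. Following a variance along a growing observation is an idea from stochastic localization \cite{eldan}. The isoperimetric step adapts localization arguments for non-Euclidean metrics \cite{ls,lovasz,gopi}.

\section{Main result}

Let the hidden parameter $X$ have an atomless prior $\pi$ on a standard Borel space $\Theta$. Given $X=\theta$, the samples are independent with law $P_\theta$ on a standard Borel space, and $P_\theta$ has a density $p_\theta$ with respect to a probability measure $Q$. Write
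\begin{equation}
H(\theta,\phi)^2\equiv\int(\sqrt{p_\theta}-\sqrt{p_\phi})^2\,dQ
\end{equation}
for the squared Hellinger distance.

Call the problem \emph{log-concave} if the random vector $(P_X(A_1),\dots,P_X(A_k))$ has a log-concave law for every finite measurable partition $A_1,\dots,A_k$ of the sample space. Laws on lower-dimensional affine subspaces are allowed. This holds whenever $\pi$ is a log-concave measure and $\theta\mapsto P_\theta$ is continuous and affine. Density estimation, mixtures, deconvolution, and censoring by a known mechanism all give affine models. Random series with independent Gaussian, Laplace, or uniform coefficients give log-concave priors, also after conditioning on convex constraints.

The distortion $D:[0,\infty)\to[0,\infty)$ is differentiable and nondecreasing, with $D(0)=0$ and $D(x)/x^2$ nonincreasing. Squared, absolute, and Huber errors qualify. Then $D(ax)\le a^2D(x)$ for $a\ge1$ and $\sqrt D$ is subadditive, so
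\begin{equation}
\|f\|_\mu\equiv\Big(\int D(|f|)\,d\mu\Big)^{1/2}
\end{equation}
obeys the triangle inequality. Let $\beta:\Theta\to\mathbb R$ be measurable with $\|\beta\|_\pi<\infty$. Let $\mathsf E_n$ be the infimum of $\E D(|\check\beta-\beta(X)|)$ over all estimators $\check\beta$, possibly randomized, that use $n$ samples.

Let $\Pi_n(\theta,\phi,q)$ be the least error probability in testing $P_\theta^{\otimes n}$, with prior probability $q$, against $P_\phi^{\otimes n}$. A flock consists, for each $t>0$, of a measurable map $T_t:\Phi_t\to\Phi_t'$ between measurable subsets of $\Theta$ and a measure $\pi_t$ on $\Phi_t$. It must satisfy $\pi_tT_t^{-1}=\pi$ on $\Phi_t'$ and $\beta\circ T_t\ge\beta+t$ almost everywhere for $\pi_t$. Define
\begin{align}
g(t)&\equiv\int_{\Phi_t}\Pi_n\Big(\theta,T_t(\theta),\frac{d\pi}{d(\pi+\pi_t)}(\theta)\Big)\,d(\pi+\pi_t)(\theta),\\
\mathsf Z_n&\equiv\sup_{\text{flocks}}\ \frac12\int_0^\infty\dot D(t/2)\sup_{t'\ge t}g(t')\,dt .
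\end{align}
Theorem~1 of Ref.~\cite{tsang} states that $\mathsf Z_n\le\mathsf E_n$.

An \emph{$\epsilon$-pairing} is a measurable, $\pi$-preserving involution $T$ of $\Theta$ with $H(\theta,T(\theta))\le\epsilon$ for all $\theta$. Pairings define a Bayesian modulus of continuity,
\begin{equation}
\omega(\epsilon)\equiv\sup_{\epsilon\text{-pairings }T}\|\beta\circ T-\beta\|_\pi^2 .
\end{equation}
Below, $c$ and $C$ are positive universal constants that may change from line to line.

\begin{theorem}\label{main}
Let the problem be log-concave, let $n,N\ge1$ and $\epsilon>0$, and put $L=\log(3N)$. Then
\begin{align}
\tfrac1{64}\,\omega(n^{-1/2})&\le\mathsf Z_n\le\mathsf E_n,\label{lower}\\
\mathsf E_N&\le C\Big(1+\frac{L}{N\epsilon^2}\Big)\omega(\epsilon),\label{upper}
\end{align}
and therefore
\begin{equation}
\mathsf E_N\le C\Big(1+\frac{nL}{N}\Big)\mathsf Z_n .\label{converse}
\end{equation}
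For $D(x)=x^2$ and every pair $(n,N)$, the factor in Eq.~\eqref{converse} is optimal up to the value of $C$. If $B^{-1}\le p_\theta\le B$ for all $\theta$, the inequalities also hold with $L=\log(3B)$.
\end{theorem}

In particular, $\mathsf Z_n\le\mathsf E_n\le C\log(3n)\mathsf Z_n$, and $\lceil n\log(3n)\rceil$ samples achieve an error of at most $C\mathsf Z_n$. Optimality is shown in Example~\ref{exlog}. The inequalities are proved in the next five subsections, where $\Lambda\equiv1+L/(N\epsilon^2)$.

\subsection{Pairings and brackets}\label{secA}

With $\mc F\equiv1-H(\theta,\phi)^2/2$, the standard testing bounds are
\begin{equation}
\Pi_n(\theta,\phi,\tfrac12)\ge\tfrac12\big(1-\sqrt{1-\mc F^{2n}}\big),\qquad
\Pi_n(\theta,\phi,q)\le\tfrac12\mc F^n .\label{test}
\end{equation}
For an $n^{-1/2}$-pairing $T$, one has $\mc F^n\ge1/2$ and hence $\Pi_n(\theta,T(\theta),1/2)\ge1/16$. Take $\Phi_t=\{\beta\circ T-\beta\ge t\}$ and $\Phi_t'=T(\Phi_t)$, and let $T_t$ and $\pi_t$ be the restrictions of $T$ and $\pi$. Then
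\[
g(t)\ge\tfrac18\pi(\Phi_t)=\tfrac1{16}\pi\{|\beta\circ T-\beta|\ge t\}.
\]
Integration and $D(x/2)\ge D(x)/4$ give Eq.~\eqref{lower}.

For Eq.~\eqref{upper}, I may assume that $\beta$ is bounded. Indeed, clipping $\beta$ does not increase $\omega$, and the clipped functions converge to $\beta$ in $\|\cdot\|_\pi$.

An \emph{$\epsilon$-bracket} is a pair $(u,v)$ of bounded measurable functions such that
\begin{equation}
u(\theta)\le v(\phi)\quad\text{whenever }H(\theta,\phi)<\epsilon .
\end{equation}
Its width $v-u$ is a single-scale analog of a Haj\l asz gradient \cite{hajlasz}.

\begin{lemma}\label{greedy}
There are an $\epsilon$-pairing $T$ and, on a set of full prior measure, an $\epsilon$-bracket with $u\le\beta\le v$ and $v-u=4|\beta\circ T-\beta|$.
\end{lemma}

\begin{proof}
For $j\in\mathbb Z$, let $R_j$ be the set of pairs $(\theta,\phi)$ with $H(\theta,\phi)<\epsilon$ and $\beta(\phi)-\beta(\theta)>2^j$. These are open conditions on the images under $\theta\mapsto(\sqrt{p_\theta},\beta(\theta))$ in the separable space $L^2(Q)\times\mathbb R$. Hence $R_j$ is a countable union of measurable rectangles $U\times V$, each with $U\cap V=\emptyset$. It is empty for large $j$.

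Go through the levels $j$ in decreasing order, and through the rectangles of each level in sequence. Let $U'$ and $V'$ be the parts of $U$ and $V$ not yet paired. If both have positive mass, choose a subset of each with mass $\min\{\pi(U'),\pi(V')\}$, and pair these subsets by a measure-preserving Borel isomorphism. This is possible because $\pi$ is atomless \cite[Theorem~17.41]{kechris}. After this step, the unpaired part of $U$ or of $V$ is null; call that null set exceptional. Let $T$ exchange paired points and fix all others.

Suppose that $\theta$ and $\phi$ avoid the countably many exceptional sets, that $H(\theta,\phi)<\epsilon$, and that $2^j<|\beta(\theta)-\beta(\phi)|\le2^{j+1}$. One of the two points was paired at a level of at least $j$. With $G\equiv2|\beta\circ T-\beta|$, it follows that $|\beta(\theta)-\beta(\phi)|\le G(\theta)+G(\phi)$. Take $u=\beta-G$ and $v=\beta+G$.
\end{proof}

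Since $\|v-u\|_\pi^2\le16\,\omega(\epsilon)$, it remains to estimate $\beta$ with error at most $C\Lambda\|v-u\|_\pi^2$.

\subsection{Reduction to finite dimensions}\label{secB}

Choose increasing finite partitions $\mc P_k$ that generate the $\sigma$-algebra of the sample space. Put
\[
\mc C_kp\equiv(1-1/k)\,\E_Q(p\mid\mc P_k)+1/k .
\]
A sample from $p$ can be converted into one from $\mc C_kp$, and $H(\mc C_kp,p)\to0$ by martingale convergence. Identify $\mc C_kp$ with its vector of probabilities on the cells of positive $Q$-mass. The law of $\mc C_kp_X$ is log-concave. The closed convex hull $\mc S$ of all the $\mc C_kp_\theta$ is a compact set of strictly positive probability vectors, and it inherits any bounds $B^{-1}\le p\le B$ on the densities.

It suffices to prove the following statement.
\begin{quote}
$(*)$ For every log-concave prior $\pi$ on $\mc S$ and every $\epsilon$-bracket $(u,v)$ on $\mc S$, the function $u$ can be estimated from $N$ samples with error at most $C\Lambda\|v-u\|_\pi^2$.
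\end{quote}
To see this, let the bracket of Lemma~\ref{greedy} take values in $[-b,b]$. For $z\in\mc S$, define
\[
\tilde u(z)\equiv\sup_{H(z,p_\theta)<\epsilon/4}u(\theta),\qquad
\tilde v(z)\equiv\inf_{H(z,p_\theta)<\epsilon/4}v(\theta),
\]
with $\sup\emptyset=-b$ and $\inf\emptyset=b$. These semicontinuous functions form an $\epsilon/2$-bracket on $\mc S$. With probability tending to one as $k\to\infty$,
\[
u(X)\le\tilde u(\mc C_kp_X)\le\tilde v(\mc C_kp_X)\le v(X).
\]
Estimate $\tilde u(\mc C_kp_X)$ by $(*)$ and report the result as an estimate of $\beta(X)$. Boundedness and the triangle inequality give a limiting error of at most $C\Lambda\|v-u\|_\pi^2$.

\subsection{An isoperimetric inequality}\label{secC}

For use in Sec.~\ref{secQ}, this subsection allows $\mc S$ to be any compact convex set of positive-definite density matrices, with $H$ the Bures distance. Probability vectors are the diagonal case. Along a segment $z_x=(1-x)z_0+xz_1$, write $\bar x\equiv\min\{x,1-x\}$ and $\dot z\equiv z_1-z_0$. The Fisher information is
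\[
J(x)\equiv\sup_{A=A^\dagger\ne0}\frac{(\tr\dot zA)^2}{\tr z_xA^2},
\]
which equals $\sum_i\dot p_i^2/p_i$ in the diagonal case. It satisfies
\begin{equation}
H(z_x,z_y)\le\frac12\Big|\int_x^y\sqrt J\Big|,\qquad
J(x)\le\frac1{x(1-x)},\qquad
J(y)\ge\frac23J(x)\ \text{ if }|y-x|\le\frac{\bar x}2 .\label{J}
\end{equation}
The first inequality says that distance is at most path length \cite{bc}. The second follows from $\tr z_xA^2\ge(1-x)(\tr z_0A)^2+x(\tr z_1A)^2\ge x(1-x)(\tr\dot zA)^2$. The third follows from $z_y\le\frac32z_x$.

For $s\ge0$, call a probability measure $\mu$ \emph{$s$-curved} if $d\mu\propto e^{-\psi}d\nu$, where $\nu$ is log-concave on a compact convex set $\mc K\subset\mc S$, and $\psi$ is a convex $C^1$ function that is piecewise $C^2$ along every segment in $\mc K$, with
\begin{equation}
\frac{d^2}{dx^2}\psi(z_x)\ge sJ(x)-\bar x^{-2}.\label{curved}
\end{equation}
Every log-concave probability measure on $\mc S$ is $0$-curved.

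\begin{lemma}\label{iso}
Let $\mu$ be $s$-curved, let $A\subset\mc K$ have mass $a\in(0,1/2]$, and let $A^\epsilon=\{z\in\mc K:H(z,A)<\epsilon\}$. Then
\[
\mu(A^\epsilon)\ge a\Big(1+c\min\big\{1,\epsilon\sqrt{s+\log(1/a)}\big\}\Big).
\]
\end{lemma}

\begin{proof}
Suppose that $\mu(A^\epsilon)\le(1+\zeta)a$ with $\zeta\le1/2$. I show that $\zeta\ge c\epsilon\sqrt{s+\log(1/a)}$. The closed sets $A_0=\bar A$ and $A_1=\mc K\setminus A^\epsilon$ are at distance at least $\epsilon$.

The localization theorem of Fradelizi and Gu\'edon \cite{fg} implies the following. If two bounded upper semicontinuous functions on $\mc K$ have nonnegative integrals under some log-concave probability measure, then they also do under a point mass or under a probability measure with log-affine density on a segment. Apply this to
\[
(1_{A_0}-a)e^{-\psi}\quad\text{and}\quad(1_{A_1}-1+(1+\zeta)a)e^{-\psi}.
\]
A point mass is impossible, because $A_0$ and $A_1$ are disjoint. The result is a segment carrying a probability density $f=e^{-V}$ on $[0,1]$, with $V(x)-\psi(z_x)$ affine. Under $f$, the set $A_0$ has mass at least $a$, the set $A_1$ has mass at least $1/4$, and the rest has mass at most $\zeta a$.

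Let $F$ be the distribution function of $f$ and $\bar F=\min\{F,1-F\}$. I claim that
\begin{equation}
f\ge c\bar F\sqrt{[s+\log(1/\bar F)]J}\quad\text{on }(0,1).\label{hazard}
\end{equation}
By symmetry, consider $x$ with $F(x)\le1/2$, and set $\kappa=f(x)/F(x)$. Both $F$ and $1-F$ are log-concave, so $f/F$ is nonincreasing and $f/(1-F)$ is nondecreasing. The former gives $\kappa(1-x)\ge\log(1/F(x))$. The latter gives $f\le2f(x)$ on $[0,x]$, and so $\kappa x\ge1/2$. Thus
\begin{equation}
2\kappa^2\ge J(x)\log(1/F(x)),\qquad \kappa\ge1/(2\bar x).\label{kappa}
\end{equation}
Put $h=1/(4\kappa)\le\bar x/2$. Then $F(x-h)\ge F(x)-2hf(x)=F(x)/2$, whence $f(x-h)\ge f(x)/2$. Also $F(x+h)\le e^{1/4}F(x)<2/3$, whence $f(x+h)\ge f(x)/3$. By Eqs.~\eqref{J} and \eqref{curved},
\[
2>\log6\ge V(x+h)+V(x-h)-2V(x)\ge h^2\big[\tfrac23sJ(x)-4\bar x^{-2}\big].
\]
Hence $sJ(x)\le72\kappa^2$. Together with Eq.~\eqref{kappa}, this proves Eq.~\eqref{hazard}.

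The interval $\{\bar F\ge a/8\}$ has mass $1-a/4$, so it meets both $A_0$ and $A_1$. It therefore contains an open interval that avoids both sets and has one endpoint in each. On this interval $\int\sqrt J\ge2\epsilon$. Since $y\sqrt{s+\log(1/y)}$ increases on $(0,1/2]$, integrating Eq.~\eqref{hazard} gives $\zeta a\ge ca\epsilon\sqrt{s+\log(1/a)}$.
\end{proof}

\begin{lemma}\label{poincare}
Let $\mu$ be $s$-curved, let $(u,v)$ be an $\epsilon$-bracket on $\mc S$, and let $b\in\mathbb R$. For either sign, if $\mu\{(u-b)_\pm>0\}\le\delta$ with $0<\delta\le1/2$, then
\[
\|(u-b)_\pm\|_\mu^2\le C\Big(1+\frac1{\epsilon^2[s+\log(1/\delta)]}\Big)\|v-u\|_\mu^2 .
\]
\end{lemma}

\begin{proof}
Put $\zeta=c\min\{1,\epsilon\sqrt{s+\log(1/\delta)}\}$. For $x>0$, the $\epsilon$-neighborhood of $\{u>b+x\}$ lies in $\{v>b+x\}$. Lemma~\ref{iso} gives $\mu\{v>b+x\}\ge(1+\zeta)\mu\{u>b+x\}$. Integrating against $\dot D(x)\,dx$ yields
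\[
\sqrt{1+\zeta}\,\|(u-b)_+\|_\mu\le\|(v-b)_+\|_\mu\le\|(u-b)_+\|_\mu+\|v-u\|_\mu ,
\]
which is the claim for the plus sign. For the minus sign, apply this to the bracket $(-v,-u)$ and use $(b-u)_+\le(b-v)_++v-u$.
\end{proof}

\subsection{Fictitious samples}

Return to probability vectors. Fix a strictly positive probability vector $q$ and a number $K\ge3$. Put $\eta=1/\log K$ and
\begin{equation}
\varphi(\lambda)\equiv\begin{cases}\frac12(\lambda/K)^\eta,&0\le\lambda\le K,\\[2pt]
\frac12(1+\eta-\eta K/\lambda),&\lambda\ge K,\end{cases}
\qquad r(\lambda)\equiv\lambda\varphi(\lambda).
\end{equation}
Thus $r$ is a power function continued by its tangent line. It is both convex and log-concave, and
\begin{equation}
0\le\lambda\varphi'(\lambda)\le\varphi(\lambda)\le1,\qquad
r''(\lambda)\ge\frac{\eta}{2e^2\lambda}\quad\text{for }K^{-1}<\lambda<K .\label{r}
\end{equation}
Write $\varphi_i=\varphi(p_i/q_i)$. Let $p$ have a log-concave law $\nu$ on $\mc S$. Given $p$, let $Y_i$ and $Y_i'$ be independent Poisson counts with means $tp_i$ and $\tau p_i\varphi_i$. The counts $Y$ are real and the counts $Y'$ are fictitious. The posterior $\mu$ is
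\begin{equation}
d\mu\propto e^{-\psi(p)}\prod_ip_i^{Y_i}\,r(p_i/q_i)^{Y_i'}\,d\nu,\qquad
\psi(p)\equiv\tau\sum_iq_i\,r(p_i/q_i).\label{post}
\end{equation}
Every factor is log-concave.

\begin{lemma}\label{trade}
For bounded measurable $h$, let $m(t,\tau)=\E\Var(h(p)\mid Y,Y')$. Then $m(3M,0)\le3\,m(M,M)$ for all $M>0$.
\end{lemma}

\begin{proof}
Write $\mu[\cdot]$ for a posterior mean. Let $\mu^i\propto p_i\mu$ and $\tilde\mu^i\propto p_i\varphi_i\mu$ be the posteriors after adding one count to $Y_i$ and to $Y_i'$, respectively. For $t,\tau>0$,
\begin{equation}
-\partial_tm=\E\sum_i\mu[p_i]\,(\mu^i[h]-\mu[h])^2,\qquad
-\partial_\tau m=\E\sum_i\mu[p_i\varphi_i]\,(\tilde\mu^i[h]-\mu[h])^2 .\label{deriv}
\end{equation}
To verify this, write $m=\sum_{y,y'}\int(h-\mu_{y,y'}[h])^2\mc L_{y,y'}\,d\nu$, where $\mc L$ is the likelihood. The derivative of the posterior mean contributes nothing, because that mean minimizes the integral. Substitute $\partial_t\mc L_{y,y'}=\sum_ip_i(\mc L_{y-e_i,y'}-\mc L_{y,y'})$ and shift the summation index to obtain the first formula. The second is obtained in the same way. Boundedness of $h$ justifies termwise differentiation, and also makes $m$ continuous at $\tau=0$.

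Define $G_i(Y,Y')=\Cov_\mu(h,\varphi_i)^2/\mu[\varphi_i]$. Since $\tilde\mu^i\propto\varphi_i\mu^i$,
\[
\mu[p_i\varphi_i]\,(\tilde\mu^i[h]-\mu^i[h])^2=\mu[p_i]\,G_i(Y+e_i,Y').
\]
The Poisson identity $t\,\E[p_iG_i(Y+e_i,Y')]=\E[Y_iG_i(Y,Y')]$, together with $\varphi_i\le1$ and Eq.~\eqref{deriv}, now gives
\begin{equation}
-\partial_\tau m\le-2\,\partial_tm+\frac2t\,\E G,\qquad G\equiv\sum_iY_iG_i(Y,Y').\label{pde}
\end{equation}

To bound $G$, fix the counts. The posterior is $\prod_ip_i^{Y_i}$ times a log-concave measure. The Brascamp-Lieb inequality \cite{bl} states that $\Var f\le\E[\nabla f^\top(\nabla^2V)^{-1}\nabla f]$ under a density $e^{-V}$ with $\nabla^2V>0$ on a convex domain. Here it gives, for any numbers $a_i$,
\begin{equation}
\Var_\mu\Big(\sum_iY_ia_i\varphi_i\Big)\le\sum_iY_ia_i^2\,\mu\big[(p_i\,\partial\varphi_i/\partial p_i)^2\big]\le\sum_iY_ia_i^2\,\mu[\varphi_i].\label{BL}
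\end{equation}
To justify the first step for a singular measure, project the log-concave factor onto the coordinates with $Y_i>0$, convolve it with a Gaussian, and restrict it to the positive orthant. After multiplication by $\prod_ip_i^{Y_i}$, one has $\nabla^2V\ge\operatorname{diag}(Y_i/p_i^2)$. Then let the Gaussian variance tend to zero; the functions $\varphi$ and $\lambda\varphi'$ are bounded and continuous. The second step uses Eq.~\eqref{r}.

Choose $a_i=\Cov_\mu(h,\varphi_i)/\mu[\varphi_i]$. Both the right side of Eq.~\eqref{BL} and $\Cov_\mu(h,\sum_iY_ia_i\varphi_i)$ then equal $G$. The Cauchy-Schwarz inequality gives $G\le\Var_\mu h$, so $\E G\le m$. By Eq.~\eqref{pde},
\[
\frac{d}{d\tau}\,m(3M-2\tau,\tau)\ge-\frac{2\,m(3M-2\tau,\tau)}{3M-2\tau}.
\]
Thus $m/t$ is nondecreasing along the line from $(3M,0)$ to $(M,M)$.
\end{proof}

The comparison extends to the distortion $D$. For bounded $u$, let $\mathsf S(t,\tau)=\E D(|u(p)-u(p')|)$, where $p'$ is drawn from the posterior. The function $z\mapsto D(\sqrt z)$ is nondecreasing with $D(\sqrt z)/z$ nonincreasing, so it is within a factor of $2$ of its least concave majorant. That majorant is a positive mixture of $z$ and of the functions $\min\{z,y\}$, $y>0$. Also, $\min\{x^2,y\}$ is within a factor of $2$ of $y(1-e^{-x^2/y})$. Hence $D(|x|)$ is comparable, with universal constants, to a positive mixture of $x^2$ and of the functions $1-\cos\alpha x$. Applying Lemma~\ref{trade} to $u$, $\cos\alpha u$, and $\sin\alpha u$ gives
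\begin{equation}
\mathsf S(3M,0)\le C\,\mathsf S(M,M).\label{S}
\end{equation}

\subsection{Completion of the proof}\label{secE}

Let $\pi$, $u$, and $v$ be as in $(*)$, and write $w=v-u$. Subtract a constant so that $0$ is a prior median of $u$. Lemma~\ref{poincare} with $s=0$ and $\delta=1/2$ gives
\begin{equation}
\|u\|_\pi^2\le C(1+\epsilon^{-2})\|w\|_\pi^2\le CN\Lambda\|w\|_\pi^2 .\label{crude}
\end{equation}
This proves $(*)$ for $N$ below any fixed constant, so assume that $N$ is large.

I first show that, if the bracket takes values in $[-b,b]$, then $u$ can be estimated with error at most
\begin{equation}
C\Lambda\|w\|_\pi^2+Ce^{-2c_0N}D(b),\label{almost}
\end{equation}
where $c_0>0$ is universal.

Take $q=\E p$, $K=3N^3$, and $\mc K=\{p\in\mc S:\sum_ip_i^2/q_i\le N^2\}$. Borell's lemma \cite{borell} states that a seminorm of a log-concave vector exceeds $x$ times its mean with probability at most $Ce^{-cx}$. Applied to each coordinate, it gives $\E\sum_ip_i^2/q_i\le C$. Applied again, it gives $\pi(\mc K^c)\le Ce^{-cN}$. Call a coordinate \emph{extreme} if $p_i/q_i\notin(K^{-1},K)$. On $\mc K$, the extreme coordinates have total mass at most $(1+N^2)/K\le1/N$.

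If the densities lie in $[B^{-1},B]$, take instead $K=3B$ and $\mc K=\mc S$, and let $q$ be the vector of $Q$-masses of the cells. No coordinate is then extreme. In both cases $\eta\ge c/L$.

Let $\nu=\pi(\cdot\mid\mc K)$, $t=\tau=M=N/6$, and $s=M\eta/(2e^2)$, so that $cN/L\le s\le N$. Along a segment in $\mc K$, one has $|\dot p_i|\le p_i/\bar x$. By Eq.~\eqref{r}, the function $\psi$ in Eq.~\eqref{post} satisfies
\[
\psi''\ge sJ-s\sum_{i\text{ extreme}}\dot p_i^2/p_i\ge sJ-\bar x^{-2}.
\]
Every posterior is therefore $s$-curved. Apply Lemma~\ref{poincare} at a posterior median and average over the counts. This gives $\mathsf S(M,M)\le C\Lambda\|w\|_\nu^2$, and Eq.~\eqref{S} gives the same bound on $\mathsf S(N/2,0)$.

Now $\mathsf S(N/2,0)$ is the error, under the prior $\nu$, of an estimator with values in $[-b,b]$ that uses a Poisson number of real samples with mean $N/2$. Run this estimator if the number is at most $N$, and output $0$ otherwise. The number exceeds $N$ with probability at most $e^{-N/6}$. On that event, and on $\mc K^c$, the distortion is at most $4D(b)$. Since $\pi(\mc K)\|w\|_\nu^2\le\|w\|_\pi^2$, the bound \eqref{almost} follows.

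To remove the additive term, put $\delta=e^{-c_0N}\le1/2$ and choose $b\ge0$ with
\[
\pi\{|u|>b\}\le\delta\le\pi\{|u|\ge b\}.
\]
Clip $u$ and $v$ to $[-b,b]$. This preserves the bracket property and does not increase the width. By Lemma~\ref{poincare} with $s=0$, the clipped function $u_b$ satisfies $\|u-u_b\|_\pi^2\le C\Lambda\|w\|_\pi^2$. By Eq.~\eqref{crude},
\[
D(b)\le\|u\|_\pi^2/\delta\le CNe^{c_0N}\Lambda\|w\|_\pi^2 .
\]
The bound \eqref{almost} for the clipped bracket is therefore at most $C\Lambda\|w\|_\pi^2$. This proves $(*)$ and Eq.~\eqref{upper}. \qed

\begin{remark}
Take $\beta$ to be the indicator of a set and $D(x)=x$. Theorem~\ref{main} then compares the Bayesian error probability of an arbitrary composite test with the largest prior mass that can be paired across its boundary.
\end{remark}

\begin{remark}
Let $D(x)=x^2$ and let $\beta$ be Lipschitz in $H$, with local slope
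\[
|\nabla\beta|(\theta)\equiv\limsup_{\epsilon\to0}\epsilon^{-1}\sup_{H(\theta,\phi)<\epsilon}|\beta(\phi)-\beta(\theta)| .
\]
Letting $\epsilon\to0$ in Eq.~\eqref{upper} and using the reverse Fatou lemma gives
\begin{equation}
\mathsf E_N\le\frac{CL}{N}\,\E|\nabla\beta|^2(X).\label{crb}
\end{equation}
In a regular model, $|\nabla\beta|^2/(4N)$ is the Cram\'er-Rao bound. Equation~\eqref{crb} is thus a reverse Cram\'er-Rao inequality, valid at every sample size and in every dimension.
\end{remark}

\section{Quantum models}\label{secQ}

Replace the samples by copies of a density operator $\rho_\theta$ on a separable Hilbert space, and allow all collective measurements. Then $\Pi_n$ is the Helstrom error probability, and $H^2=2-2\|\sqrt{\rho_\theta}\sqrt{\rho_\phi}\|_1$ is the squared Bures distance. The bound $\mathsf Z_n\le\mathsf E_n$ persists \cite{qzzb,tsang}, because no measurement beats the Helstrom error. Call the problem log-concave if every finite-dimensional compression of $\rho_X$ has a log-concave law.

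\begin{theorem}\label{quantum}
Let the quantum problem be log-concave and let $D(x)=x^2$. Suppose that $\rho_\theta\le B\sigma$ for all $\theta$ and some state $\sigma$. Then Eqs.~\eqref{lower}--\eqref{converse} hold with $L=\sqrt{BN}$. In particular,
\[
\mathsf Z_n\le\mathsf E_n\le C\sqrt{Bn}\,\mathsf Z_n .
\]
For $B=3$ and every pair $(n,N)$, the factor in Eq.~\eqref{converse} is optimal up to the value of $C$. If also $\rho_\theta\ge\sigma/B$ for all $\theta$, the inequalities hold with $L=B^2$.
\end{theorem}

\begin{proof}
Equation~\eqref{test} remains valid \cite{fvg}, and so does Sec.~\ref{secA}. In Sec.~\ref{secB}, take rank-$k$ projections $\mc Q_k$ that increase to the identity, enlarging the Hilbert space if necessary, and use the channels
\[
\mc C_k\rho=(1-1/k)\mc Q_k\rho\mc Q_k+[\tr\rho-(1-1/k)\tr\mc Q_k\rho]\,\mc Q_k/k .
\]
They preserve the order assumptions, with $\sigma$ replaced by $\mc C_k\sigma$. The first and last steps of Sec.~\ref{secE} are unchanged. It therefore suffices to prove the bound \eqref{almost} in finite dimensions, with $\sigma>0$.

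Put $t=N/2$ and $\gamma=2B/t$. Consider a fictitious classical observation $\rho+\xi$, where $\xi$ is a centered Gaussian Hermitian matrix with $\E(\tr\xi A)^2=\gamma\tr\sigma A^2$. Its likelihood is log-affine in $\rho$ apart from a factor $e^{-\psi}$, where $\psi$ is quadratic and
\[
\psi''=\frac1\gamma\sup_A\frac{(\tr\dot zA)^2}{\tr\sigma A^2}\ge\frac{\|\dot z\|_1^2}{\gamma}.
\]
Let $A$ solve $\dot z=(Az_x+z_xA)/2$, so that $J(x)=\tr\dot zA$. Evaluating $\pm\dot z\le z_x/\bar x$ on the eigenvectors of $A$ shows that its eigenvalues lie in $[-1/\bar x,1/\bar x]$. Hence
\[
sJ\le s\|\dot z\|_1/\bar x\le s^2\|\dot z\|_1^2+\bar x^{-2},
\]
and every posterior is $s$-curved with $s=\gamma^{-1/2}$. Under the two-sided assumption, $\psi''\ge J/(B\gamma)$, so $s=1/(B\gamma)$ works as well. In each case $s\ge cN/L$. By Lemma~\ref{poincare}, $u$ can be estimated from $\rho+\xi$ with error at most $C\Lambda\|w\|_\pi^2$.

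I transfer this estimator to copies of $\rho$ by quantum U-statistics \cite{gb}; see Ref.~\cite{kunisky} for a related comparison of classical channels through orthogonal polynomials. The law of $\rho+\xi$ has Gaussian tails, so polynomials are dense in its $L^2$ space. It thus suffices to transfer a polynomial estimator, with mean function $F(\rho)$, say. Identify the $j$th derivative $F^{(j)}(\rho)$ with a Hermitian operator on $j$ copies. By the Hermite expansion, the second moment of the estimator is
\begin{equation}
\sum_{j\ge0}\frac{\gamma^j}{j!}\,\mc G^{\otimes j}\big(F^{(j)}(\rho)\big),\qquad
\mc G(A)\equiv\tfrac12\tr\sigma(A^\dagger A+AA^\dagger).\label{hermite}
\end{equation}
Now take a Poisson number of copies with mean $t$ and measure the observable
\[
O_F\equiv\sum_{\mc I}t^{-|\mc I|}\,F^{(|\mc I|)}(0)_{\mc I},
\]
where $\mc I$ runs over the subsets of the copies and the subscript indicates where the operator acts. With $\langle\cdot\rangle$ denoting the expectation, including the Poisson average,
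\begin{equation}
\langle O_FO_{\tilde F}\rangle=\sum_{j\ge0}\frac{t^{-j}}{j!}\tr\big[\rho^{\otimes j}F^{(j)}(\rho)\tilde F^{(j)}(\rho)\big].\label{ustat}
\end{equation}
Indeed, for $F=e^{\tr\rho A}$ the observable is a tensor power of $I+A/t$. With $\tilde F=e^{\tr\rho\tilde A}$, both sides then equal $\exp\tr\rho(A+\tilde A+A\tilde A/t)$. Comparing Taylor coefficients gives Eq.~\eqref{ustat} for polynomials.

Taking $\tilde F=1$ shows that $O_F$ has mean $F(\rho)$. For every complex matrix $A$, one has $\tr\rho A^\dagger A\le2B\,\mc G(A)$, and the order of positive Hermitian forms is preserved by tensor powers. So the second moment of $O_F$ is at most the expression \eqref{hermite}, and its mean-square error is no larger than that of the Gaussian estimator. Clip the outcome to $[-b,b]$, and output $0$ if more than $N$ copies are requested. This gives the bound \eqref{almost}. Optimality is shown in Example~\ref{exq}.
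\end{proof}

\begin{remark}
In dimension $d$, one may always take $B=d$. I do not know whether the factor $\sqrt n$ holds without any dependence on $B$.
\end{remark}

\section{Examples}

Throughout this section $D(x)=x^2$. Suppose that $|\beta(\theta)-\beta(\phi)|\le\kappa H(\theta,\phi)$. The measure $\pi+\pi_t$ has mass at most $2$, so Eq.~\eqref{test} gives $g(t)\le e^{-nt^2/(2\kappa^2)}$ for every flock. Hence
\begin{equation}
\mathsf Z_n\le\kappa^2/(2n).\label{lip}
\end{equation}
The term $1$ in Eq.~\eqref{converse} is needed whenever the samples carry no information. For the optimality claims, it remains to show that the term $nL/N$ is needed too.

\begin{example}
Let $\beta=\int p^2$ on the densities on $[0,1]$ with $1/2\le p\le2$. This functional is Lipschitz in $H$, so Eq.~\eqref{crb} gives $\mathsf E_N\le C/N$ for every log-concave prior, however rough its sample paths are. The semiparametric information bound is even achieved on average with its exact constant:
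\[
\limsup_{N\to\infty}N\mathsf E_N\le4\,\E\Big[\int p^3-\Big(\int p^2\Big)^2\Big].
\]
To see this, let $p_k$ be the average of $p$ over $2^k$ equal bins, and write $\beta=\int p_k^2+\int(p-p_k)^2$. For fixed $k$, the plug-in estimator of the first term has error $[4\,\E\Var_p(p_k)+o(1)]/N$. By Eq.~\eqref{crb}, the second term can be estimated with error at most $(C/N)\,\E\int(p-p_k)^2$. Let $N\to\infty$ and then $k\to\infty$.

Log-concavity cannot be dropped, as a construction in the style of Ref.~\cite{rb} shows. With probability $1/2$, let $p=1$. Otherwise let $p=1\pm1/2$ on $2^k$ bins, with uniformly random balanced signs. As $k\to\infty$, the two cases become indistinguishable and $\mathsf E_N\to1/64$ for every $N$. Yet $\mathsf Z_n\le C/n$ by Eq.~\eqref{lip}.
\end{example}

\begin{example}\label{exlog}
Put $\delta=1/(2\sqrt N)$ and $\ell=\log(1/\delta)$. Let $\theta=(S,\xi)$ be uniform on the convex set
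\[
S\in[0,\delta],\qquad\xi\in[0,1]^k,\qquad\frac1k\sum_i\frac1{\xi_i+\delta}\le2\ell .
\]
Because $\log(1+1/\delta)<2\ell$, the last constraint removes a vanishing fraction of the cube as $k\to\infty$. Put $x_i=S+\xi_i$. A sample consists of a uniformly random index $i$ and a coin toss with success probability $x_i/2$. The model is affine, so the problem is log-concave. Let
\[
\beta=\frac1k\sum_i\chi(x_i),\qquad\chi(x)\equiv\min\{1,\ell^{-1}\log_+(x/\delta)\}.
\]
Differentiating $\chi$ with respect to $\sqrt x$ shows that
\[
|\chi(x)-\chi(x')|\le\frac2\ell\,|\sqrt x-\sqrt{x'}|\Big(\frac1{\max\{x,\delta\}}+\frac1{\max\{x',\delta\}}\Big)^{1/2}.
\]
Moreover, $k^{-1}\sum_i(\sqrt{x_i}-\sqrt{x_i'})^2\le2H^2$ and $k^{-1}\sum_i1/\max\{x_i,\delta\}\le4\ell$. By the Cauchy-Schwarz inequality, Eq.~\eqref{lip} applies with $\kappa^2=64/\ell$. Thus $\mathsf Z_n\le32/(n\ell)$ for every $k$.

Now let $k\to\infty$. Since $\int_S^{S+1}\chi=S+\int_0^1\chi$, the difference $\beta-S$ converges to a constant in $L^2$. With probability tending to one, no index is sampled twice. The problem therefore reduces to estimating $S$ from $N$ tosses with success probability $1/4+S/2$. In that problem, exchanging the two halves of $[0,\delta]$ by translation is an $N^{-1/2}$-pairing. Equation~\eqref{lower} then gives $\mathsf E_N\ge c\delta^2$ for large $k$, and
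\[
\mathsf E_N\ge c\,\frac{n\log(3N)}{N}\,\mathsf Z_n .
\]
\end{example}

\begin{example}\label{exq}
Let $\Gamma_1,\dots,\Gamma_k$, with $k\ge2$, be anticommuting Hermitian unitaries on $\mathbb C^d$. Let $S$ be uniform on $[0,\delta]$ as before, and let $\xi$ be independent of $S$ and uniform on the unit ball of $\mathbb R^k$. Define
\[
\rho=\frac{(1+S)I+\xi\cdot\Gamma}{2d}\oplus\frac{1-S}2,\qquad\beta=\sqrt{1+S-|\xi|}.
\]
The problem is log-concave, and $\rho\le3\sigma$ for $\sigma=(I/2d)\oplus(1/2)$. The projection onto the negative eigenspace of $\xi\cdot\Gamma$ has probability $\beta^2/4$ in this state, and probability at least $\beta'^2/4$ in a state with parameter of interest $\beta'$. Measurements contract $H$, so Eq.~\eqref{lip} applies with $\kappa=2$ and gives $\mathsf Z_n\le2/n$.

As $k\to\infty$, one has $\beta-\sqrt S\to0$ in $L^2$. If $\xi'$ is an independent copy of $\xi$, then for each $j\ge1$ the Cauchy-Schwarz inequality gives
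\[
\big\|\E(\xi\cdot\Gamma/d)^{\otimes j}\big\|_1^2\le\E(\xi\cdot\xi')^j\to0 .
\]
Given $S$, the average $N$-copy state thus approaches the one with $\xi=0$ in trace norm, uniformly in $S$. The problem reduces to estimating $\sqrt S$ from $N$ tosses with success probability $(1+S)/2$. The pairing of Example~\ref{exlog} gives $\mathsf E_N\ge c\delta$ for large $k$, and
\[
\mathsf E_N\ge c\,\frac n{\sqrt N}\,\mathsf Z_n .
\]
Here, of order $n^2$ copies are needed to achieve the error that binary tests on $n$ copies predict.
\end{example}

\section{Geometric picture}

Reference~\cite{tsang} describes a flock as a crowd of players who must climb the level sets of $\beta$, and calls it efficient if it earns a large bound. Lemma~\ref{greedy} gives a strategy for that game. Players look for partners within Hellinger distance $n^{-1/2}$, those with the largest difference in $\beta$ choose first, and partners exchange places. The same pairing serves every $t$ and every admissible distortion. By the proof of Theorem~\ref{main}, longer moves and changes in the density of the crowd can improve the bound by at most a factor of order $L$. Once no further pair can be formed, the remaining freedom of $\beta$ is confined to a bracket, and the bracket certifies that a good estimator exists.

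The examples locate the losses at the boundary of the state space. A shift of $S$ is easy to detect if one knows which outcomes have almost zero probability. A binary test has that knowledge, because both of its hypotheses are fully specified, while an estimator does not. A classical log-concave prior allows only a fraction of order $x$ of the outcomes to lie within relative distance $x$ of zero, and the advantage of the test in Example~\ref{exlog} is $\int_\delta^1dx/x$. The boundary of the quantum state space is curved, so a log-concave prior can place half of the eigenvalues next to zero, and the advantage in Example~\ref{exq} is $1/\delta$. When the model stays a fixed relative distance from the boundary, in the sense of the two-sided assumptions, the Ziv-Zakai bound is tight up to a constant in both theories.

\end{document}
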